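\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\iprod}[1]{\langle#1\rangle}
\newcommand{\BigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\Eproof}{\hfill$\square$}

\title{A Short Convergence Proof of Hybrid Stochastic Gradient Descent\\ for Nonconvex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Tran-Dinh, Pham, Phan, and Nguyen (2019): the single-loop hybrid SARAH-SGD method reaches an $\varepsilon$-stationary point with $\BigO{\sigma^3\varepsilon^{-1}+\sigma\varepsilon^{-3}}$ stochastic gradients.
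The usual analyses derive a recursion for the mean squared error of the estimator, and then solve it or absorb it into a Lyapunov function.
We instead write the error of the whole run as one matrix, which is an orthogonal sum of rank-one terms.
The theorem then follows from Pythagoras' theorem, the descent inequality, and the law of cosines.
The algorithm, assumptions, and parameters are unchanged, and the leading constant improves from $3$ to $2$.
The argument also covers the adaptive step-size rule.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the minimization of a smooth and possibly nonconvex expectation:
\begin{equation}\label{eq:prob}
\min_{x\in\R^p}\Big\{f(x):=\E_{\xi}[f(x;\xi)]\Big\}.
\end{equation}
An algorithm may draw independent copies of $\xi$ and evaluate the stochastic gradients $\nabla f(x;\xi)$, which satisfy $\E_\xi[\nabla f(x;\xi)]=\nabla f(x)$.

\paragraph{Our goals and assumptions:}
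Tran-Dinh, Pham, Phan, and Nguyen \cite{TPPN19} proposed a single-loop method for \eqref{eq:prob}.
Their main result \cite[Theorem 3.1]{TPPN19} shows that it finds a point $\widetilde{x}$ with $\E\norm{\nabla f(\widetilde{x})}^2\leq\varepsilon^2$ using $\BigO{\sigma^3\varepsilon^{-1}+\sigma\varepsilon^{-3}}$ stochastic gradients.
We aim at a simpler proof of this theorem, with its exact step-size and under its original hypotheses.

\begin{assumption}\label{as:A1}
There are constants $L,\sigma>0$ such that, for all $x,y\in\R^p$:
\begin{itemize}
\item[(a)] (\textbf{Lower bound}) $f^\star:=\inf f>-\infty$.
\item[(b)] (\textbf{Average smoothness}) $\E_\xi\norm{\nabla f(x;\xi)-\nabla f(y;\xi)}^2\leq L^2\norm{x-y}^2$.
\item[(c)] (\textbf{Bounded variance}) $\E_\xi\norm{\nabla f(x;\xi)-\nabla f(x)}^2\leq\sigma^2$.
\end{itemize}
\end{assumption}
By (b) and Jensen's inequality, $\nabla f$ is $L$-Lipschitz. This gives the usual descent inequality
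\begin{equation}\label{eq:descent}
f(y)\leq f(x)+\iprod{\nabla f(x),y-x}+\tfrac{L}{2}\norm{y-x}^2.
\end{equation}

\paragraph{Our key idea:}
We treat the run as a single object.
Let the columns of $G$ be the true gradients at the iterates, and let the columns of $V$ be their estimates.
The quantity to be bounded is
\begin{equation}\label{eq:cosines}
\norm{G}^2=\norm{V-G}^2+2\iprod{G,V}-\norm{V}^2.
\end{equation}
The noise of a sample enters the estimator once and then fades at a deterministic rate, so it contributes a rank-one matrix to $V-G$.
These matrices are orthogonal in expectation, and Pythagoras' theorem evaluates the first term of \eqref{eq:cosines}.
The descent inequality bounds the second.
The step-size of \cite{TPPN19} is exactly the one for which the three resulting multiples of $\E\norm{V}^2$ cancel.

\paragraph{Related work:}
The hybrid estimator mixes a plain stochastic gradient with the SARAH estimator \cite{SARAH}.
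The order $\varepsilon^{-3}$ was obtained earlier by SPIDER \cite{SPIDER} and is optimal \cite{Arjevani}.
Two routes to such bounds are in common use, and both start from a one-step recursion for the mean squared error.
The first solves the recursion by induction and reorders a double sum.
This is the route of \cite{TPPN19}, shortened by Liu, Nguyen, and Tran-Dinh \cite{LNT20} for the closely related STORM estimator \cite{STORM}.
The second uses a Lyapunov function \cite{STORM,TPPN19b}.
The shortest versions we know are those of Li \cite{Li21} for PAGE and of Jiang et al.\ \cite{Jiang26} for STORM.

The ingredients of our proof have precedents.
Keeping the negative term in \eqref{eq:cosines}, one iteration at a time, and cancelling it by the choice of step-size goes back at least to the nonconvex analysis of SARAH \cite{SARAHnc}.
Expanding the error at a fixed iteration into past noise terms is common for recursive and momentum estimators \cite{SPIDER,CM20,Luo26}.
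Collecting the noise of a run in a matrix is standard in the study of linearly correlated noise \cite{Koloskova}.
What we add is to apply both the expansion and \eqref{eq:cosines} to the whole run, which leaves no recursive inequality to handle.

\paragraph{Our contribution:}
\begin{itemize}
\item[(a)] We prove \cite[Theorem 3.1]{TPPN19} in full, without a variance recursion or a Lyapunov function. The constant in front of $L[f(x_0)-f^\star]$ drops from $3$ to $2$.
\item[(b)] We obtain the adaptive step-size result \cite[Theorem 3.2]{TPPN19} by rescaling the columns of $G$ and $V$. A short bound on each individual step replaces the estimate of their sum in \cite[Lemma A.1]{TPPN19}, and gains a factor $2$.
\end{itemize}

\paragraph{Paper organization:}
Section~\ref{sec:estimator} states the orthogonal expansion, and Section~\ref{sec:algorithm} states the convergence theorems.
Section~\ref{sec:comparison} compares the argument with earlier ones.
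The complete proof of the main theorem consists of Appendices~\ref{apdx:lemma} and~\ref{apdx:constant}.
Appendix~\ref{apdx:adaptive} treats the adaptive rule.

\medskip\noindent\textbf{Notation:}
For vectors and matrices alike, $\iprod{\cdot,\cdot}$ is the sum of the entrywise products and $\norm{\cdot}$ is the associated norm.
The starting point $x_0$ is deterministic, and $\Delta:=f(x_0)-f^\star$.

\section{The hybrid stochastic gradient estimator}\label{sec:estimator}
Fix an integer $m\geq1$, a weight $\beta\in(0,1)$, a number $b>0$, and deterministic step-sizes $\eta_0,\dots,\eta_m>0$.
Let $v_0$ be the average of $\lceil b\rceil$ independent stochastic gradients at $x_0$, so that $\E\norm{v_0-\nabla f(x_0)}^2\leq\sigma^2/b$.
The iterates are $x_{t+1}:=x_t-\eta_tv_t$, where for $t\geq1$ the estimator of \cite{TPPN19} is
\begin{equation}\label{eq:estimator}
v_t:=\beta\big[v_{t-1}+\nabla f(x_t;\xi_t)-\nabla f(x_{t-1};\xi_t)\big]+(1-\beta)\nabla f(x_t;\zeta_t).
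\end{equation}
Here $\xi_t$ and $\zeta_t$ are fresh independent samples.
All $x_t$ and $v_t$ are square integrable, because $\nabla f$ is Lipschitz and the variance is bounded.

The noise terms of the run are $z_0:=v_0-\nabla f(x_0)$ and, for $1\leq t\leq m$,
\begin{align*}
y_t&:=\big[\nabla f(x_t;\xi_t)-\nabla f(x_{t-1};\xi_t)\big]-\big[\nabla f(x_t)-\nabla f(x_{t-1})\big],\\
z_t&:=\nabla f(x_t;\zeta_t)-\nabla f(x_t).
\end{align*}
We define two $p\times(m+1)$ matrices and, for $0\leq t\leq m$, a row vector:
\begin{equation*}
G:=[\nabla f(x_0),\dots,\nabla f(x_m)],\qquad V:=[v_0,\dots,v_m],\qquad
w_t:=(\underbrace{0,\dots,0}_{t},1,\beta,\dots,\beta^{m-t}).
\end{equation*}
The following lemma is proved in Appendix~\ref{apdx:lemma}.

\begin{lemma}\label{le:expansion}
Under Assumption~\ref{as:A1}, we have
\begin{equation}\label{eq:expansion}
V-G=z_0w_0+\sum_{t=1}^m(1-\beta)z_tw_t+\sum_{t=1}^m\beta y_tw_t,
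\end{equation}
and these $2m+1$ terms are pairwise orthogonal for the inner product $\E\iprod{\cdot,\cdot}$. Consequently,
\begin{equation}\label{eq:pythagoras}
\E\norm{V-G}^2\leq\frac{\sigma^2}{b}\norm{w_0}^2+\sum_{t=1}^m\Big[(1-\beta)^2\sigma^2+\beta^2L^2\eta_{t-1}^2\E\norm{v_{t-1}}^2\Big]\norm{w_t}^2.
\end{equation}
\end{lemma}

\section{The hybrid SARAH-SGD algorithm}\label{sec:algorithm}

\subsection{The algorithm framework}
Algorithm~\ref{alg:A1} is the method of \cite{TPPN19} with a constant weight.
It evaluates $\mathcal{T}_{ge}=\lceil b\rceil+3m$ stochastic gradients.

\begin{algorithm}[ht]
\caption{(Hybrid-SGD \cite{TPPN19})}\label{alg:A1}
\begin{algorithmic}[1]
\State Compute the mini-batch estimate $v_0$ and set $x_1:=x_0-\eta_0v_0$.
\For{$t=1,\dots,m$}
\State Draw $\xi_t$ and $\zeta_t$, compute $v_t$ by \eqref{eq:estimator}, and set $x_{t+1}:=x_t-\eta_tv_t$.
\EndFor
\State Draw $\tau\in\{0,\dots,m\}$ independently, with $\mathbb{P}(\tau=t)$ proportional to $\eta_t$. Return $\widetilde{x}_m:=x_\tau$.
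\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
As in \cite{TPPN19}, both step-size rules use the weight
\begin{equation}\label{eq:beta}
\beta:=1-\frac{c_1}{\sqrt{b(m+1)}},\qquad\text{where }0<c_1<\sqrt{b(m+1)}.
\end{equation}

\subsubsection{Convergence with constant step-size}
Here $\widetilde{x}_m$ is a uniformly chosen iterate, and every step-size equals
\begin{equation}\label{eq:eta}
\eta:=\frac{2}{L\big(1+\sqrt{1+4\alpha_m^2}\big)},\qquad\text{where }\alpha_m^2:=\beta^2+\beta^4+\dots+\beta^{2m}.
\end{equation}
The main theorem is proved in Appendix~\ref{apdx:constant}.

\begin{theorem}\label{th:constant}
Under Assumption~\ref{as:A1}, run Algorithm~\ref{alg:A1} with the parameters \eqref{eq:beta} and \eqref{eq:eta}.
\begin{itemize}
\item[$\mathrm{(a)}$] We have $\eta\geq\dfrac{\sqrt{c_1}}{L[b(m+1)]^{1/4}}$ and
\begin{equation}\label{eq:main}
\E\norm{\nabla f(\widetilde{x}_m)}^2\leq\frac{2Lb^{1/4}\Delta}{\sqrt{c_1}\,(m+1)^{3/4}}+\Big(c_1+\frac{1}{c_1}\Big)\frac{\sigma^2}{\sqrt{b(m+1)}}.
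\end{equation}
\item[$\mathrm{(b)}$] Let $\varepsilon,c_2>0$, and fix any constant
\begin{equation}\label{eq:K}
K\geq\frac{2Lc_2^{1/4}\Delta}{\sqrt{c_1}}+\Big(c_1+\frac{1}{c_1}\Big)\frac{1}{\sqrt{c_2}}.
\end{equation}
If $m=\lfloor K^{3/2}\sigma\varepsilon^{-3}\rfloor$ and $b=c_2\sigma^{8/3}(m+1)^{1/3}$, then $\E\norm{\nabla f(\widetilde{x}_m)}^2\leq\varepsilon^2$ and
\begin{equation}\label{eq:cost}
\mathcal{T}_{ge}\leq\bigg\lceil\Big(1+\frac1m\Big)^{1/3}\frac{c_2K^{1/2}\sigma^3}{\varepsilon}\bigg\rceil+\frac{3K^{3/2}\sigma}{\varepsilon^3}=\BigO{\frac{\sigma^3}{\varepsilon}+\frac{\sigma}{\varepsilon^3}}.
\end{equation}
In this case, $\eta\geq\sqrt{c_1}\big/\big[Lc_2^{1/4}\sigma^{2/3}(m+1)^{1/3}\big]$.
\end{itemize}
\end{theorem}

\begin{remark}
This contains \cite[Theorem 3.1]{TPPN19}.
That statement has $3$ in place of $2$ in \eqref{eq:main}, and its lower bounds on $\eta$ are $2/3$ of ours.
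Its choice of $m$ corresponds to taking for $K$ the right-hand side of \eqref{eq:K}, again with $3$ in place of $2$.
Its oracle count, given for $c_1=1$, is then \eqref{eq:cost} without the ceiling and the factor $(1+1/m)^{1/3}$.
These two account for the rounding of $b$ and $m$, which is suppressed there.
\end{remark}

\subsubsection{Convergence with adaptive step-size}
The second rule of \cite{TPPN19} is computed backwards from $\eta_m=1/L$:
\begin{equation}\label{eq:eta_t}
\eta_t:=\Big(L+L^2\sum_{j=t+1}^m\beta^{2(j-t)}\eta_j\Big)^{-1},\qquad t=m,m-1,\dots,0.
\end{equation}
The next result is proved in Appendix~\ref{apdx:adaptive}.

\begin{theorem}\label{th:adaptive}
Under Assumption~\ref{as:A1}, run Algorithm~\ref{alg:A1} with the parameters \eqref{eq:beta} and \eqref{eq:eta_t}.
\begin{itemize}
\item[$\mathrm{(a)}$] We have $\dfrac{\sqrt{c_1}}{L[b(m+1)]^{1/4}}\leq\eta_0<\dots<\eta_m$. Hence $\displaystyle\Sigma_m:=\sum_{t=0}^m\eta_t\geq\frac{\sqrt{c_1}\,(m+1)^{3/4}}{Lb^{1/4}}$.
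\item[$\mathrm{(b)}$] The bound \eqref{eq:main} holds, and so do the accuracy and cost guarantees of Theorem~\ref{th:constant}$\mathrm{(b)}$.
\end{itemize}
\end{theorem}
The iteration count in \cite[Theorem 3.2]{TPPN19} is stated with the constant $3$, although the estimate derived in its proof has the constant $4$.
Theorem~\ref{th:adaptive} confirms the stated count.

\section{Comparison with existing proofs}\label{sec:comparison}
This section is not used in the proofs.
Write $a_t:=\E\norm{v_t-\nabla f(x_t)}^2$ and $q_t:=\E\norm{v_t}^2$.
For the estimator \eqref{eq:estimator}, both earlier routes first establish
\begin{equation}\label{eq:recursion}
a_{t+1}\leq\beta^2a_t+\beta^2L^2\eta^2q_t+(1-\beta)^2\sigma^2.
\end{equation}
This takes the same centering and moment bounds as Lemma~\ref{le:expansion}.
However, the lemma can be inserted directly into \eqref{eq:cosines}, whereas \eqref{eq:recursion} needs a further argument to eliminate the unknowns $a_t$.

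\paragraph{Solving the recursion:}
In \cite{TPPN19,LNT20}, an induction bounds $a_t$ by a weighted sum of $q_0,\dots,q_{t-1}$ and noise terms.
The bound is summed over $t$, the double sum is reordered, and the coefficient of each $q_i$ is shown to be nonpositive.
In our proof, the total weight of each noise term is visible from the start as the squared length of $w_t$.

\paragraph{Using a Lyapunov function:}
The argument of \cite{Li21}, transferred to \eqref{eq:estimator}, sets $\Phi_t:=\frac{2}{\eta}\E f(x_t)+\lambda a_t$ and obtains
\begin{equation*}
\Phi_{t+1}-\Phi_t\leq-\E\norm{\nabla f(x_t)}^2+\big[1-\lambda(1-\beta^2)\big]a_t+\big[\lambda\beta^2L^2\eta^2+L\eta-1\big]q_t+\lambda(1-\beta)^2\sigma^2.
\end{equation*}
One then chooses $\lambda$ to make both brackets nonpositive.
For the step-size \eqref{eq:eta}, this requires $\frac{\beta^2}{1-\beta^2}\leq\lambda\beta^2\leq\alpha_m^2$, which is impossible for every finite $m$.
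So this argument gives the rate only for a smaller step-size.
It can reach \eqref{eq:eta} if one also designs time-dependent weights.
The weights $\lambda_t=\norm{w_t}^2$ work, which shows how the two approaches are related.
Our proof needs no auxiliary function and has no weight to choose.

\section{Conclusion}
Over a whole run, the error of the hybrid SARAH-SGD estimator is an orthogonal sum of rank-one matrices.
This reduces the main theorem of \cite{TPPN19} to the identity \eqref{eq:cosines}, whose three terms produce the three terms of the quadratic equation defining the step-size.
The adaptive rule performs the same cancellation column by column.

\appendix
\section{Appendix: Properties of the hybrid estimator}

\subsection{The proof of Lemma~\ref{le:expansion}: Orthogonal expansion}\label{apdx:lemma}
Subtracting $\nabla f(x_t)$ from \eqref{eq:estimator} gives
\begin{equation*}
v_t-\nabla f(x_t)=\beta\big[v_{t-1}-\nabla f(x_{t-1})\big]+\beta y_t+(1-\beta)z_t.
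\end{equation*}
Thus a noise term that enters $V-G$ in column $t$ reappears in column $t+k$ multiplied by $\beta^k$. This is \eqref{eq:expansion}.

In the list $z_0,y_1,z_1,\dots,y_m,z_m$, each vector has mean zero given the samples drawn before its own, and those samples determine all earlier vectors.
Hence $\E\iprod{u,u'}=0$ for any two different entries $u,u'$ of the list.
Since $\iprod{uw,u'w'}=\iprod{u,u'}\iprod{w,w'}$ and the rows $w_t$ are deterministic, the terms of \eqref{eq:expansion} are orthogonal.

Pythagoras' theorem now gives \eqref{eq:pythagoras}, because $\E\norm{z_0}^2\leq\sigma^2/b$ and, for $t\geq1$,
\begin{equation*}
\E\norm{z_t}^2\leq\sigma^2,\qquad\E\norm{y_t}^2\leq L^2\E\norm{x_t-x_{t-1}}^2=L^2\eta_{t-1}^2\E\norm{v_{t-1}}^2.
\end{equation*}
These two bounds follow from Assumption~\ref{as:A1}(c) and (b), as centering does not increase a second moment.
\Eproof

\section{Appendix: Convergence analysis of Algorithm~\ref{alg:A1}}

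\subsection{The proof of Theorem~\ref{th:constant}: Constant step-size}\label{apdx:constant}
(a) We have $\norm{w_t}^2\leq\frac{1}{1-\beta}$ for all $t$, and $\beta^2\norm{w_t}^2\leq\alpha_m^2$ for $t\geq1$. So \eqref{eq:pythagoras} gives
\begin{equation}\label{eq:N}
\E\norm{V-G}^2\leq N+\alpha_m^2L^2\eta^2\,\E\norm{V}^2,\qquad N:=\sigma^2\Big[\frac{1}{b(1-\beta)}+(m+1)(1-\beta)\Big].
\end{equation}
Summing \eqref{eq:descent} over the steps $x_{t+1}=x_t-\eta v_t$, $0\leq t\leq m$, and using $f(x_{m+1})\geq f^\star$ gives
\begin{equation*}
2\iprod{G,V}\leq\frac{2\Delta}{\eta}+L\eta\norm{V}^2.
\end{equation*}
Insert both bounds into \eqref{eq:cosines}:
\begin{equation}\label{eq:cancel}
\E\norm{G}^2\leq\frac{2\Delta}{\eta}+N+\big(\alpha_m^2L^2\eta^2+L\eta-1\big)\E\norm{V}^2=\frac{2\Delta}{\eta}+N.
\end{equation}
The equality holds because \eqref{eq:eta} makes $L\eta$ the positive root of $\alpha_m^2h^2+h=1$.

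It remains to substitute the parameters. The number $s:=\sqrt{1-\beta}$ satisfies
\begin{equation}\label{eq:s}
\alpha_m^2s^2+s\leq\frac{\beta^2s^2}{1-\beta^2}+s=\frac{\beta^2}{1+\beta}+\sqrt{1-\beta}\leq\frac{\beta}{2}+\Big(1-\frac{\beta}{2}\Big)=1.
\end{equation}
Hence $L\eta\geq s=\sqrt{c_1}\,[b(m+1)]^{-1/4}$.
Also, \eqref{eq:beta} gives $\frac{N}{m+1}=\big(c_1+\frac{1}{c_1}\big)\frac{\sigma^2}{\sqrt{b(m+1)}}$.
Since $\E\norm{\nabla f(\widetilde{x}_m)}^2=\frac{1}{m+1}\E\norm{G}^2$, the bound \eqref{eq:main} follows from \eqref{eq:cancel}.

\medskip\noindent
(b) Put $M:=K^{3/2}\sigma\varepsilon^{-3}$, so that $m\leq M<m+1$.
For the given $b$, the right-hand side of \eqref{eq:main} is at most $K\sigma^{2/3}(m+1)^{-2/3}\leq K\sigma^{2/3}M^{-2/3}=\varepsilon^2$.
Using $m\leq M$ and $m+1\leq(1+1/m)M$ in $\mathcal{T}_{ge}=\lceil c_2\sigma^{8/3}(m+1)^{1/3}\rceil+3m$ gives \eqref{eq:cost}.
The bound on $\eta$ is that of (a) with this $b$.
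\Eproof

\subsection{The proof of Theorem~\ref{th:adaptive}: Adaptive step-size}\label{apdx:adaptive}
Let $D:=\mathrm{diag}(\sqrt{\eta_0},\dots,\sqrt{\eta_m})$ and $r_t:=\norm{w_tD}^2=\sum_{j=t}^m\beta^{2(j-t)}\eta_j$, with $r_{m+1}:=0$.
By this definition and \eqref{eq:eta_t},
\begin{equation}\label{eq:r}
r_t=\eta_t+\beta^2r_{t+1}\qquad\text{and}\qquad\beta^2L^2r_{t+1}\eta_t+L\eta_t=1,\qquad0\leq t\leq m.
\end{equation}

\noindent
(a) Put $h_t:=L\eta_t\in(0,1]$. Then \eqref{eq:r} gives $Lr_t=h_t+1/h_t-1$, and therefore
\begin{equation*}
h_{t-1}=\varphi(h_t),\qquad\text{where }\varphi(h):=\frac{1}{1+\beta^2(h+1/h-1)}.
\end{equation*}
The function $\varphi$ is strictly increasing on $(0,1]$, and $\varphi(1)<1$.
For $s=\sqrt{1-\beta}$, the inequality $\varphi(s)\geq s$ is equivalent to $\frac{\beta^2s^2}{1-\beta^2}+s\leq1$, which holds by \eqref{eq:s}.
So $\varphi$ maps $[s,1]$ into itself, and iterating it from $h_m=1$ gives $s\leq h_0<\dots<h_m$.

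\medskip\noindent
(b) Multiply \eqref{eq:expansion} on the right by $D$.
The rows $w_tD$ are still deterministic, so the proof of Lemma~\ref{le:expansion} bounds $\E\norm{VD-GD}^2$ by the right-hand side of \eqref{eq:pythagoras} with $r_t$ in place of $\norm{w_t}^2$.
Summing \eqref{eq:descent} gives $2\iprod{GD,VD}\leq2\Delta+L\sum_{t=0}^m\eta_t^2\norm{v_t}^2$.

Now apply \eqref{eq:cosines} to $GD$ and $VD$.
The coefficient of $\E\norm{v_t}^2$ is $\eta_t(\beta^2L^2r_{t+1}\eta_t+L\eta_t-1)$, which vanishes by \eqref{eq:r}. Hence
\begin{equation}\label{eq:weighted}
\Sigma_m\,\E\norm{\nabla f(\widetilde{x}_m)}^2=\E\norm{GD}^2\leq2\Delta+\frac{\sigma^2r_0}{b}+(1-\beta)^2\sigma^2\sum_{t=1}^mr_t.
\end{equation}
Summing the first identity in \eqref{eq:r} gives $\sum_{t=0}^mr_t\leq\frac{\Sigma_m}{1-\beta^2}\leq\frac{\Sigma_m}{1-\beta}$.
Since $\eta_j$ increases and $\beta^{2j}$ decreases, the mean of their products is at most the product of their means (Chebyshev's sum inequality).
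Thus $r_0\leq\frac{\Sigma_m}{(m+1)(1-\beta)}$.
With $N$ as in \eqref{eq:N}, the estimate \eqref{eq:weighted} becomes
\begin{equation*}
\E\norm{\nabla f(\widetilde{x}_m)}^2\leq\frac{2\Delta}{\Sigma_m}+\frac{N}{m+1}.
\end{equation*}
Together with (a), this gives \eqref{eq:main}.
The accuracy and cost guarantees follow from \eqref{eq:main} by the computation in part (b) of Appendix~\ref{apdx:constant}.
\Eproof

\begin{thebibliography}{99}

\bibitem{Arjevani}
Y.~Arjevani, Y.~Carmon, J.~C. Duchi, D.~J. Foster, N.~Srebro, and B.~Woodworth.
Lower bounds for non-convex stochastic optimization.
\emph{Math. Program.}, 199:165--214, 2023.

\bibitem{CM20}
A.~Cutkosky and H.~Mehta.
Momentum improves normalized SGD.
In \emph{ICML}, 2020.

\bibitem{STORM}
A.~Cutkosky and F.~Orabona.
Momentum-based variance reduction in non-convex SGD.
In \emph{NeurIPS}, 2019.

\bibitem{SPIDER}
C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang.
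SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator.
In \emph{NeurIPS}, 2018.

\bibitem{Jiang26}
W.~Jiang, Y.~Wang, W.~Yang, R.~Yan, L.~Zhang, and Z.~Li.
Convergence analysis of STORM under different geometries.
arXiv:2610.01599, 2026.

\bibitem{Koloskova}
A.~Koloskova, R.~McKenna, Z.~Charles, K.~Rush, and H.~B. McMahan.
Gradient descent with linearly correlated noise: Theory and applications to differential privacy.
arXiv:2302.01463, 2023.

\bibitem{Li21}
Z.~Li.
A short note of PAGE: Optimal convergence rates for nonconvex optimization.
arXiv:2106.09663, 2021.

\bibitem{LNT20}
D.~Liu, L.~M. Nguyen, and Q.~Tran-Dinh.
An optimal hybrid variance-reduced algorithm for stochastic composite nonconvex optimization.
arXiv:2008.09055, 2020.

\bibitem{Luo26}
Z.~Luo, A.~Upadhyay, M.~B. Sahin, S.~B. Moon, A.~Makur, and A.~Hashemi.
Unified high-probability analysis of stochastic variance-reduced estimation.
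arXiv:2605.15388, 2026.

\bibitem{SARAH}
L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}.
SARAH: A novel method for machine learning problems using stochastic recursive gradient.
In \emph{ICML}, 2017.

\bibitem{SARAHnc}
L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}.
Stochastic recursive gradient algorithm for nonconvex optimization.
arXiv:1705.07261, 2017.

\bibitem{TPPN19}
Q.~Tran-Dinh, N.~H. Pham, D.~T. Phan, and L.~M. Nguyen.
Hybrid stochastic gradient descent algorithms for stochastic nonconvex optimization.
arXiv:1905.05920, 2019.

\bibitem{TPPN19b}
Q.~Tran-Dinh, N.~H. Pham, D.~T. Phan, and L.~M. Nguyen.
A hybrid stochastic optimization framework for composite nonconvex optimization.
arXiv:1907.03793, 2019.

\end{thebibliography}
\end{document}
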